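\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Growth without spectrum]{Growth without spectrum for integro-differential Volterra equations with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the spectrum controls the growth of a Volterra equation with a scalar $W^{1,p}$ kernel and a state delay. Let $A$ be an unbounded generator on a Hilbert space. We prove that the growth bound of the associated product space semigroup equals its spectral bound for every operator-valued delay of bounded variation if and only if the approximation numbers of the resolvent satisfy $\lim_n\limsup_{|\tau|\to\infty}s_n(R(\omega+i\tau,A))=0$. Otherwise a single point delay produces an arbitrarily large gap between the two bounds. If $A$ is normal or has compact resolvent, we find the exact size of the smallest delay that hides from the spectrum a prescribed growth rate above that of the delay-free semigroup. The same condition characterizes the generators all of whose bounded perturbations have spectrum determined growth, which extends a theorem of Renardy to an equivalence. On $L^q$ of the circle, $1\le q<\infty$, $q\neq2$, the condition is not sufficient, even for scalar delays.
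\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
The stability of an evolution equation with memory or delay is usually tested by locating its characteristic values. In infinite dimension this test may give the wrong answer, and one would like to know for which equations it can be trusted. We study this question for
\begin{equation}\label{problem}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^ta(t-s)Ax(s)\,ds+Lx_t+f(t),& t\ge0,\\
x(0)=x,\quad x_0=\varphi .
\end{cases}
\end{equation}
Throughout, $A$ is the \emph{unbounded} generator of a strongly continuous semigroup $(T(t))_{t\ge0}$ on a complex Banach space $X$, $1<p<\infty$, $a\in W^{1,p}(\R_+,\C)$, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$. A \emph{delay operator} is a map
\[
L\varphi=\int_{-r}^0d\mu(\theta)\varphi(\theta),
\]
where $\mu$ is an $\cL(X)$-valued measure whose variation $|\mu|$ is finite and has no atom at $0$.

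El Kadiri, Hadd and Bounit \cite[Theorem 3.3]{EHB} associate with \eqref{problem} a semigroup $(\fT_L(t))_{t\ge0}$, with generator $\fA_L$, on the space
\[
\mathcal X=X\times L^p(\R_+,X)\times L^p([-r,0],X).
\]
In \cite[Theorem 4.1]{EHB} they describe the spectrum of $\fA_L$ in the right half-plane, off the spectra of two auxiliary operators, by means of
\begin{equation}\label{char}
\Delta_L(\lambda)=\lambda-(1+\hat a(\lambda))A-Le_\lambda:D(A)\to X .
\end{equation}
To turn this description into a criterion for growth, one needs the equality of the growth bound and the spectral bound,
\begin{equation}\label{SDG}
\omega_0(\fA_L)=s(\fA_L).
\end{equation}
We find out how far the spectral theorem of \cite{EHB} can be improved in this direction.

Let us recall what is known for $a\equiv0$. If $T$ is immediately norm continuous, then the delay semigroup is eventually norm continuous and its spectrum determines its growth; see Fischer and van Neerven \cite{FvN} and B\'atkai and Piazzera \cite[Section 5]{BP}. For other generators, these papers give growth estimates under a small gain condition involving $\sup_\tau\|R(\sigma+i\tau,A)\|$. For bounded perturbations without delay on a Hilbert space, Renardy \cite{Ren93} proved that $\omega_0(A+B)=s(A+B)$ if $A$ is normal and its spectrum outside a disc consists of eigenvalues, boundedly many in each unit disc. He also showed that this equality holds for generic $B$ \cite{Ren96}. The classical counterexamples are Zabczyk's sum of Jordan blocks \cite{Zab} and Renardy's perturbed wave equation on the two-dimensional torus \cite{Ren94}; see also \cite[Section 4]{RV}. We know of no earlier necessary and sufficient condition on $A$, with or without delay.

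In the first part of this work $X$ is a Hilbert space. Let $s_n$ denote the $n$th approximation number, and consider the condition
\begin{equation}\tag{K}\label{K}
\lim_{n\to\infty}\ \limsup_{|\tau|\to\infty}\ s_n\big(R(\omega+i\tau,A)\big)=0\quad\text{for some }\omega>\omega_0(A).
\end{equation}
We prove in Theorem \ref{main} that, whatever the kernel $a$,
\[
\text{\eqref{SDG} holds for every delay operator }L\quad\Longleftrightarrow\quad A\text{ satisfies \eqref{K}}.
\]
Condition \eqref{K} is also equivalent to $\omega_0(A+B)=s(A+B)$ for all $B\in\cL(X)$. It covers both the norm continuous case and Renardy's case. When it fails, point delays $L\varphi=B\varphi(-h)$, with $h$ fixed, make $\omega_0(\fA_L)$ arbitrarily large while $s(\fA_L)$ stays bounded (Theorem \ref{lower}).

The result has a quantitative form, in terms of a function $\gamma_A$ defined in \eqref{gamma}, which is infinite exactly when \eqref{K} holds. Suppose that $A$ is normal or has compact resolvent, and that $\sigma$ exceeds the growth bound of the delay-free semigroup. Then (Theorem \ref{threshold})
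\[
\min\Big\{\int_{-r}^0e^{\sigma\theta}d|\mu|(\theta):\ s(\fA_L)<\sigma\le\omega_0(\fA_L)\Big\}=\gamma_A\big(\sigma-\Re a(0)\big).
\]
Thus the memory enters this threshold only through $a(0)$.

The upper estimate rests on the classical use of Harnack's inequality for perturbation determinants. The lower estimate borrows Zabczyk's idea of placing long Jordan chains at high frequencies. The difficulty is that a general generator has no reducing subspaces to carry these chains. We replace them by vectors that are almost decoupled by the resolvent on a whole half-plane.

In the second part we show that the Hilbert structure is needed. For the transport operator on $L^q$ of the circle, $1\le q<\infty$, $q\ne2$, condition \eqref{K} holds, and yet a scalar delay destroys \eqref{SDG}. This comes from the Wiener--Pitt phenomenon, in the form due to Igari \cite{Iga}.

Section \ref{sec:2} relates the two bounds in \eqref{SDG} to $\Delta_L$. The upper and lower estimates are proved in Sections \ref{sec:3} and \ref{sec:4}, and combined in Section \ref{sec:5}. Section \ref{sec:6} treats the transport equation.

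\medskip
\noindent{\bf Notation}\\
We write $\C_\sigma=\{\lambda:\Re\lambda\ge\sigma\}$, $Le_\lambda=\int_{-r}^0e^{\lambda\theta}d\mu(\theta)\in\cL(X)$ and $m=1+\hat a$, where the hat denotes the Laplace transform. A function $g$ on $\R_+$ belongs to $L^q_\sigma$ if $e^{-\sigma t}g(t)$ belongs to $L^q$. The symbols $\fA_0$ and $\Delta_0$ refer to $L=0$. For $S\in\cL(X)$ we put $s_n(S)=\inf\{\|S-P\|:\operatorname{rank}P<n\}$. On a Hilbert space, $s_n(S)$ is also the supremum of $\min\{\|Sy\|:y\in F,\ \|y\|=1\}$ over all $n$-dimensional subspaces $F$.

\section{Background on the semigroup and the characteristic operator}\label{sec:2}
The generator constructed in \cite{EHB} is
\[
\fA_L(x,f,\varphi)=\big(Ax+f(0)+L\varphi,\ a(\cdot)Ax+f',\ \varphi'\big),
\]
defined for $x\in D(A)$ and $f,\varphi$ of class $W^{1,p}$ with $\varphi(0)=x$. For such data $\fT_L(t)(x,f,\varphi)=(x(t),v(t),x_t)$, where $x(\cdot)$ is the classical solution of \eqref{problem} and
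\begin{equation}\label{v}
v(t)=f(t+\cdot)+\int_0^ta(t-u+\cdot)Ax(u)\,du .
\end{equation}
For $x\in X$ we denote by $R_L(t)x$ the first component of $\fT_L(t)(x,0,0)$.

We need the spectral theorem of \cite{EHB} on the whole open right half-plane, so we include the short proof.

\begin{lem}\label{spec}
Let $\Re\lambda>0$. Then $\lambda\in\rho(\fA_L)$ if and only if $\Delta_L(\lambda)$ is bijective. In that case $m(\lambda)\ne0$, and $\Delta_L(\lambda)^{-1}$ is the upper left entry of $R(\lambda,\fA_L)$. Moreover, $s(\fA_L)\ge0$.
\end{lem}
\begin{proof}
Consider the equation $(\lambda-\fA_L)(y,g,\psi)=(x,f,\varphi)$. Its last two components determine $g$ and $\psi$ from $y$, and give
\[
g(0)=\hat a(\lambda)Ay+\hat f(\lambda),\qquad \psi=e^{\lambda\cdot}y+\varphi_\lambda,\qquad \varphi_\lambda(\theta):=\int_\theta^0e^{\lambda(\theta-u)}\varphi(u)\,du .
\]
The first component then reads
\begin{equation}\label{res}
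\Delta_L(\lambda)y=x+\hat f(\lambda)+L\varphi_\lambda .
\end{equation}
This proves the equivalence and identifies the entry. If $\Delta_L(\lambda)$ were bijective with $m(\lambda)=0$, the open mapping theorem would give $\|Ay\|\le C\|\Delta_L(\lambda)y\|\le C'\|y\|$ on $D(A)$, whereas $A$ is unbounded.

Finally, let $\Re\lambda<0$ and $0\ne y\in D(A)$. The solution of $g'=\lambda g-a(\cdot)Ay$ with $g(0)=(\lambda-A-Le_\lambda)y$ belongs to $W^{1,p}(\R_+,X)$. Hence $(y,g,e^{\lambda\cdot}y)$ is an eigenvector of $\fA_L$, and $s(\fA_L)\ge0$.
\end{proof}

In particular, $\Delta_L^{-1}$ is the Laplace transform of $R_L$ for $\Re\lambda>\omega_0(\fA_L)$, and it is bounded on $\C_\sigma$ for every $\sigma>\omega_0(\fA_L)$. Whenever $m(\lambda)\neq0$ we can write
\begin{equation}\label{W}
\Delta_L(\lambda)=m(\lambda)\big(\lambda-A-W(\lambda)\big),\qquad
W(\lambda)=\frac{a(0)+\widehat{a'}(\lambda)+Le_\lambda}{m(\lambda)} .
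\end{equation}
For $\sigma>0$ the functions $a$ and $a'$ belong to $L^1_\sigma$. Their transforms therefore tend to $0$ as $|\lambda|\to\infty$ in $\C_\sigma$.

For $p=2$ the next lemma is an instance of the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}. The usual proof of that theorem can be adapted to all $p$.

\begin{lem}\label{GP}
Let $X$ be a Hilbert space and $\sigma>0$. If $\Delta_L^{-1}$ exists and is bounded on $\C_\sigma$, then $\omega_0(\fA_L)\le\sigma$.
\end{lem}
\begin{proof}
The function $m$ has no zero in $\C_\sigma$. By the Paley--Wiener theorem \cite[Theorem 2.4.1]{GLS}, $1/m=1+\hat k$ with $k\in L^1_\sigma$. Fix $\omega>\omega_0(A)$ and put $S(t)=e^{-\omega t}T(t)$. By \eqref{W}, $V=\omega+W$ is the transform of an $\cL(X)$-valued measure $\nu$ with $\int e^{-\sigma t}d|\nu|<\infty$. The bounded function $F=m\Delta_L^{-1}$ satisfies
\[
F=\hat S+FV\hat S=\hat S+\hat SVF .
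\]
By the first identity and Plancherel's theorem, $F(\cdot)x=\hat y$ with $\|y\|_{L^2_\sigma}\le C\|x\|$. By the second, $y=S(\cdot)x+S*\nu*y$. The Cauchy--Schwarz inequality now gives $\|y(t)\|\le Ce^{\sigma t}\|x\|$. Since $R_L(\cdot)x=y+k*y$, we obtain $\|R_L(t)\|\le Ce^{\sigma t}$.

Let $z=(x,f,\varphi)\in D(\fA_L)$. We have $L\varphi_\lambda=\hat g(\lambda)$, where
\[
g(t)=\int_{[-r,-t)}d\mu(\theta)\varphi(t+\theta),\qquad\|g\|_p\le|\mu|([-r,0])\,\|\varphi\|_p .
\]
So \eqref{res} yields $x(\cdot)=R_L(\cdot)x+R_L*(f+g)$. Hence $\|x(t)\|+\|x_t\|_p\le Ce^{\sigma t}\|z\|$.

It remains to estimate $v$. Put $w(t)=\int_0^tAx(u)\,du$. Integration of \eqref{problem} gives
\[
w(t)+(a*w)(t)=x(t)-x-\int_0^t(Lx_u+f(u))\,du .
\]
The right-hand side is bounded by $Ce^{\sigma t}\|z\|$. So is $w$, because $k\in L^1_\sigma$. Integrating by parts in \eqref{v}, we find
\[
v(t)=f(t+\cdot)+a(\cdot)w(t)+\int_0^ta'(t-u+\cdot)w(u)\,du .
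\]
Thus $\|v(t)\|_p\le Ce^{\sigma t}\|z\|$, and we conclude by density.
\end{proof}

\section{An upper estimate for the growth bound}\label{sec:3}
In Sections \ref{sec:3}--\ref{sec:5}, $X$ is a Hilbert space. For a linear map $D:D(A)\to X$ we set
\[
c_n(D)=\inf\big\{\|D_{|E}\|:\ E\subset D(A),\ \dim E=n\big\},
\]
where $E$ carries the norm of $X$. These numbers are nondecreasing in $n$, and $|c_n(D+S)-c_n(D)|\le\|S\|$ for $S\in\cL(X)$. If $D$ has a bounded inverse, then $c_n(D)=1/s_n(D^{-1})$. We define
\begin{equation}\label{gamma}
\gamma_A(\sigma)=\sup_n\ \liminf_{|z|\to\infty,\ z\in\C_\sigma}c_n(z-A)\in[0,\infty],\qquad\sigma\in\R .
\end{equation}
For $t\ge0$ we have $\gamma_A(\sigma)\le\gamma_A(\sigma+t)\le\gamma_A(\sigma)+t$. So $\gamma_A$ is either finite and continuous, or identically infinite.

The second alternative is exactly \eqref{K}. Indeed, let $\omega>\omega_0(A)$. If $\gamma_A(\omega)=\infty$, then \eqref{K} clearly holds at $\omega$. If $\gamma_A(\omega)<\infty$, there are $z_n\in\C_\omega$ with $|z_n|\to\infty$ such that $c_n(z_n-A)$ is bounded. The Hille--Yosida estimate shows that $\Re z_n$ is bounded. Then $c_n(\omega+i\Im z_n-A)$ is bounded, and \eqref{K} fails at $\omega$.

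A direct computation gives
\[
\Delta_0(\lambda)=m(\lambda)\big(\lambda-a(0)-A\big)+a(0)\hat a(\lambda)-\widehat{a'}(\lambda).
\]
Consequently,
\begin{equation}\label{shift}
\sup_n\ \liminf_{|\lambda|\to\infty,\ \lambda\in\C_\sigma}c_n(\Delta_0(\lambda))=\gamma_A(\sigma-\Re a(0)),\qquad\sigma>0 .
\end{equation}

The following lemma says that, in the absence of spectrum, a bound on one approximation number of the inverse yields a bound on its norm.

\begin{lem}\label{harnack}
Let $\alpha\in\R$, and let $W:\C_\alpha\to\cL(X)$ be bounded, and holomorphic in the interior. Assume that $F(\lambda)=(\lambda-A-W(\lambda))^{-1}$ exists for all $\lambda\in\C_\alpha$, and that $\sup_{\C_\alpha}s_n(F(\lambda))<\infty$ for some $n$. Then $F$ is bounded on $\C_{\alpha'}$ for every $\alpha'>\alpha$.
\end{lem}
\begin{proof}
Choose $C>\sup s_n(F(\lambda))$. By Cauchy's estimates there is $\delta\in(0,\alpha'-\alpha)$ such that
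\[
U(\lambda):=\lambda-\lambda_0-W(\lambda)+W(\lambda_0)
\]
has norm at most $1/(2C)$ whenever $\lambda_0\in\C_{\alpha'}$ and $|\lambda-\lambda_0|\le\delta$.

Suppose that $\lambda_0\in\C_{\alpha'}$ and $\|F(\lambda_0)\|\le N$. Write $F(\lambda_0)=P+Q$ with $\operatorname{rank}P<n$ and $\|Q\|\le C$. On the disc $|\lambda-\lambda_0|\le\delta$ we have
\[
\lambda-A-W(\lambda)=(I+UQ)(I+K)\big(\lambda_0-A-W(\lambda_0)\big),
\]
where $K=(I+UQ)^{-1}UP$ has rank less than $n$ and norm at most $1+N/C$. The function $d=\det(I+K)$ is holomorphic and has no zero in the disc. Moreover $d(\lambda_0)=1$ and $|d|\le\Theta:=(2+N/C)^n$. Harnack's inequality for $\log\Theta-\log|d|$ gives $|d|\ge\Theta^{-2}$ for $|\lambda-\lambda_0|\le\delta/2$. We now use the inequality
\[
\|(I+K)^{-1}\|\le|\det(I+K)|^{-1}\prod_j(1+s_j(K)),
\]
see \cite[Theorem V.5.1]{GK}. It shows that $\|F(\lambda)\|\le2N\Theta^3$ for $|\lambda-\lambda_0|\le\delta/2$.

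Thus, if $F$ is bounded on $\C_t$ with $t\ge\alpha'$, it is bounded on $\C_{t-\delta/2}$. For large $t$ it is bounded on $\C_t$ by the Hille--Yosida estimate. Finitely many steps complete the proof.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{upper}
Let $X$ be a Hilbert space and $\sigma>0$. If
\[
\limsup_{|\lambda|\to\infty,\ \lambda\in\C_\sigma}\|Le_\lambda\|<\gamma_A(\sigma-\Re a(0)),
\]
then $\omega_0(\fA_L)\le\max\{s(\fA_L),\sigma\}$.
\end{theorem}
\begin{proof}
Let $\alpha>\max\{s(\fA_L),\sigma\}$. By Lemma \ref{spec}, $\Delta_L^{-1}$ exists and is continuous on $\C_\alpha$, and $m$ has no zero there. As $m\to1$ at infinity, the functions $m$, $1/m$ and $W$ in \eqref{W} are bounded on $\C_\alpha$.

We have $c_n(\Delta_L(\lambda))\ge c_n(\Delta_0(\lambda))-\|Le_\lambda\|$. By \eqref{shift} and the hypothesis, there is an $n$ for which $s_n(\Delta_L(\lambda)^{-1})$ is bounded outside a compact subset of $\C_\alpha$. By continuity it is bounded on all of $\C_\alpha$. Lemmas \ref{harnack} and \ref{GP} give $\omega_0(\fA_L)\le\alpha'$ for every $\alpha'>\alpha$.
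\end{proof}

\section{Point delays that hide growth}\label{sec:4}
In this section we assume that \eqref{K} fails. We fix
\[
\sigma>\sigma_0>\omega_0(\fA_0),\qquad\gamma:=\gamma_A(\sigma-\Re a(0))<\infty,
\]
and we write
\[
H(\lambda)=\Delta_0(\lambda)^{-1}=m(\lambda)^{-1}R\big(\lambda/m(\lambda),A\big),\qquad\lambda\in\C_{\sigma_0}.
\]
There are constants $M_0$ and $\omega<\sigma_0$ with $\|R_0(t)\|\le M_0e^{\omega t}$. Put $C_0=M_0/(\sigma_0-\omega)$. Then $\|H\|\le C_0$ on $\C_{\sigma_0}$, so that $\gamma>0$ by \eqref{shift}. Moreover, $H$ is uniformly continuous on $\C_{\sigma_0}$, and $\|H(\lambda)\|\to0$ uniformly as $\Re\lambda\to\infty$.

We first find large subspaces on which $H$ is bounded below at one high frequency and small at every fixed frequency.

\begin{lem}\label{spaces}
There exist $b>0$, points $\lambda_j$ with $\Re\lambda_j=\sigma$, and subspaces $Y_j\subset X$ with $\dim Y_j\to\infty$, such that
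\begin{itemize}
\item[(a)] $\liminf_j\ \inf\{\|H(\lambda_j)u\|:u\in Y_j,\ \|u\|=1\}\ge1/b$;
\item[(b)] $\|H(\lambda)_{|Y_j}\|\to0$ for each fixed $\lambda\in\C_{\sigma_0}$.
\end{itemize}
If $A$ is normal or has compact resolvent, one can take $b=\gamma$.
\end{lem}
\begin{proof}
We claim that
\begin{equation}\label{line}
\limsup_{|\tau|\to\infty}s_n(H(\sigma+i\tau))\ge1/\gamma\qquad\text{for all }n .
\end{equation}
By \eqref{shift} there are $z_j\in\C_\sigma$ with $|z_j|\to\infty$ and $s_j(H(z_j))\ge1/\gamma-1/j$. Their real parts are bounded, so a subsequence of them converges to some $\sigma_1\ge\sigma$. By uniform continuity, \eqref{line} holds with $\sigma_1$ in place of $\sigma$.

Let $\varepsilon>0$. By the Poisson formula and uniform continuity, there is a convex combination, with weights $\pi_l$ and nodes $t_l$ independent of $\tau$, such that
\[
\Big\|H(\sigma_1+i\tau)-\sum_{l=1}^N\pi_lH(\sigma+i\tau+it_l)\Big\|\le\varepsilon,\qquad\tau\in\R .
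\]
Hence $s_{Nn}(H(\sigma_1+i\tau))\le\varepsilon+\max_ls_n(H(\sigma+i\tau+it_l))$, and \eqref{line} follows.

By \eqref{line} we can choose points $\lambda_j$ with $\Re\lambda_j=\sigma$ and $|\lambda_j|\to\infty$, and $j$-dimensional subspaces $E_j\subset D(A)$, such that
\begin{equation}\label{quasi}
\|\Delta_0(\lambda_j)u\|\le(\gamma+1/j)\|u\|,\qquad u\in E_j .
\end{equation}
Put $\zeta_j=\lambda_j/m(\lambda_j)$. Then $m(\lambda_j)\to1$ and $\zeta_j=\lambda_j-a(0)+o(1)$. We distinguish three cases.

\emph{General $A$.} Take $Y_j=E_j$. By \eqref{quasi}, $\|(\zeta_j-A)u\|\le C\|u\|$ on $Y_j$, with $C$ independent of $j$. For fixed $\lambda$ the operator $H(\lambda)A$ has a bounded extension to $X$. So (b) follows from $|\zeta_j|\to\infty$ and the identity
\[
\zeta_jH(\lambda)u=H(\lambda)(\zeta_j-A)u+H(\lambda)Au .
\]
Since $\Re\zeta_j$ is bounded, there is $M$ such that $R_t:=R(\zeta_j+t,A)$ satisfies $\|R_t\|\le M/t$ for all $j$ and all large $t$. Fix such a $t\ge2MC$. For $u\in Y_j$ we have
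\[
u=t(I-tR_t)R(\zeta_j,A)u+R_t(\zeta_j-A)u .
\]
The last term has norm at most $\|u\|/2$. This gives (a) with $b=2t(1+M)$.

\emph{Normal $A$.} Let $Y_j$ be the spectral subspace of $A$ for the disc
\[
\{w:|\lambda_j-m(\lambda_j)w|\le\gamma+2/j\}.
\]
By \eqref{quasi}, no nonzero vector of $E_j$ is orthogonal to $Y_j$. Thus $\dim Y_j\ge j$. The restriction of $\Delta_0(\lambda_j)$ to $Y_j$ has norm at most $\gamma+2/j$, which gives (b) as before. Since $H(\lambda_j)$ leaves $Y_j$ invariant, it also gives (a) with $b=\gamma$.

\emph{Compact resolvent.} Here $X$ is separable. Fix an orthonormal basis, and let $Y_j$ consist of the vectors of $\Delta_0(\lambda_j)E_j$ that are orthogonal to its first $\lfloor j/2\rfloor$ elements. Then $\dim Y_j\ge j/2$, and \eqref{quasi} gives (a) with $b=\gamma$. Property (b) holds because $H(\lambda)$ is compact.
\end{proof}

The next lemma is our substitute for reducing subspaces. What matters is that the dimension bound does not depend on $w$.

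\begin{lem}\label{decouple}
For every unit vector $w\in X$ and every $\varepsilon>0$ there is a subspace $\mathcal N(w,\varepsilon)$, containing $w$ and of dimension at most $1+2C_0^2\varepsilon^{-2}$, such that
\[
|\langle H(\lambda)w,v\rangle|\le\varepsilon\quad\text{and}\quad|\langle H(\lambda)v,w\rangle|\le\varepsilon
\]
for all $\lambda\in\C_{\sigma_0}$ and all unit vectors $v\perp\mathcal N(w,\varepsilon)$.
\end{lem}
\begin{proof}
The two quantities are bounded, respectively, by
\[
q_1(v)=\int_0^\infty e^{-\sigma_0t}|\langle R_0(t)w,v\rangle|\,dt,\qquad
q_2(v)=\int_0^\infty e^{-\sigma_0t}|\langle v,R_0(t)^*w\rangle|\,dt .
\]
For a finite orthonormal family $(v_l)$, the inequalities of Minkowski and Bessel give $\sum_lq_i(v_l)^2\le C_0^2$ for $i=1,2$. Therefore an orthonormal family whose members all satisfy $\max\{q_1(v),q_2(v)\}>\varepsilon$ has at most $2C_0^2\varepsilon^{-2}$ members. Take a maximal such family, and let $\mathcal N(w,\varepsilon)$ be the span of it and $w$.
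\end{proof}

We now build the coefficient of the delay.

\begin{prop}\label{construct}
Let $h\ge0$ and let $b$ be as in Lemma \ref{spaces}. There is $B\in\cL(X)$ with $\|B\|=be^{\sigma h}$ such that $\Delta_0(\lambda)-e^{-\lambda h}B$ has a bounded inverse for each $\lambda\in\C_{\sigma_0}$, and the norms of these inverses are unbounded on the line $\Re\lambda=\sigma$.
\end{prop}
\begin{proof}
Put
\[
\beta=be^{\sigma h},\qquad M_n=n\max\{1,\beta C_0\}^n,\qquad\varepsilon_n=\frac{2^{-n}}{4\beta n^3M_n}.
\]
Order the set $\Lambda=\{(n,k):1\le k\le n\}$ lexicographically.

\emph{Step 1: choice of vectors.} Choose $j_1<j_2<\cdots$ such that
\[
\dim Y_{j_n}>4n^2(1+2C_0^2\varepsilon_n^{-2}),\qquad
\|H(\lambda_{j_n})u\|\ge\frac{1-1/n}{b}\|u\|\quad(u\in Y_{j_n}).
\]
For $\iota=(n,k)\in\Lambda$ we define inductively unit vectors
\[
u_\iota\in Y_{j_n},\qquad v_\iota=\frac{H(\lambda_{j_n})u_\iota}{\|H(\lambda_{j_n})u_\iota\|}.
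\]
We require both of them to be orthogonal to $\mathcal N(w,\varepsilon_n)$ for every previously chosen vector $w$. There are at most $2n^2$ such $w$. So the number of linear conditions imposed on $u_\iota$ is less than $\dim Y_{j_n}$, and the choice is possible.

The families $(u_\iota)$ and $(v_\iota)$ are orthonormal. They define isometries $\mathcal U,\mathcal V:\ell^2(\Lambda)\to X$. The operator $G(\lambda)=\mathcal V^*H(\lambda)\mathcal U$ has entries $\langle H(\lambda)u_{\iota'},v_\iota\rangle$. Split it as $G=\Gamma+O$, where $\Gamma$ is the diagonal part. By Lemma \ref{decouple},
\begin{equation}\label{off}
|O_{(n,k),(n',k')}(\lambda)|\le\varepsilon_{\max\{n,n'\}},\qquad\lambda\in\C_{\sigma_0}.
\end{equation}

\emph{Step 2: definition of $B$.} Write $\ell^2(\Lambda)=\bigoplus_n\C^n$. Let $J=\bigoplus_nJ_n$, where $J_n$ sends the $k$th basis vector of $\C^n$ to the next one, and the last one to $0$. Set
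\[
B=\beta\,\mathcal UJ\mathcal V^* .
\]
Then $\|B\|=\beta$. Fix $\lambda\in\C_{\sigma_0}$ and put $t=\beta e^{-\lambda h}$, so that $|t|\le\beta$. We have
\[
\Delta_0(\lambda)-e^{-\lambda h}B=\big(I-t\,\mathcal UJ\mathcal V^*H(\lambda)\big)\Delta_0(\lambda).
\]
This operator is invertible if and only if $I-tJG(\lambda)$ is invertible, and then
\begin{equation}\label{transfer}
(I-tJG(\lambda))^{-1}=I+tJ\mathcal V^*\big(\Delta_0(\lambda)-e^{-\lambda h}B\big)^{-1}\mathcal U .
\end{equation}

\emph{Step 3: invertibility.} Let $Z=I-tJ\Gamma(\lambda)=\bigoplus_nZ_n$. The $n$th block $J_n\Gamma_n(\lambda)$ of $J\Gamma(\lambda)$ is nilpotent. Hence
\begin{equation}\label{neumann}
Z_n^{-1}=\sum_{l=0}^{n-1}\big(tJ_n\Gamma_n(\lambda)\big)^l,\qquad\|Z_n^{-1}\|\le M_n .
\end{equation}
By Lemma \ref{spaces}(b), $\|\Gamma_n(\lambda)\|\to0$ for our fixed $\lambda$. So $\sup_n\|Z_n^{-1}\|<\infty$, and $Z$ is invertible. Write $I-tJG(\lambda)=Z(I-K)$, where $K=tZ^{-1}JO(\lambda)$. The operator $Z^{-1}J$ is block diagonal, so \eqref{off} and \eqref{neumann} give
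\[
\|K\|\le\beta\sum_{n,n'}M_n\,nn'\,\varepsilon_{\max\{n,n'\}}\le\beta\sum_l2l^3M_l\varepsilon_l=\frac12 .
\]
Thus $I-tJG(\lambda)$ is invertible, and
\begin{equation}\label{compare}
\|Z^{-1}\|\le\tfrac32\,\|(I-tJG(\lambda))^{-1}\| .
\end{equation}

\emph{Step 4: growth of the inverse.} Take $\lambda=\lambda_{j_n}$ with $n\ge2$. Then $|t|=b$, and every diagonal entry of $t\Gamma_n(\lambda)$ has modulus at least $1-1/n$. Apply \eqref{neumann} to the first basis vector of $\C^n$. Each of the $n$ coordinates of the result has modulus at least $(1-1/n)^{n-1}\ge1/e$. Hence $\|Z^{-1}\|\ge\sqrt n/e$. The last assertion follows from \eqref{compare} and \eqref{transfer}.
\end{proof}

The main result of this section is the following lower estimate.

\begin{theorem}\label{lower}
Let $X$ be a Hilbert space and assume that $A$ does not satisfy \eqref{K}. Let $0<h\le r$ and $\sigma>\sigma_0>\omega_0(\fA_0)$. Then there is $B\in\cL(X)$ such that the delay operator $L\varphi=B\varphi(-h)$ satisfies
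\[
s(\fA_L)\le\sigma_0\qquad\text{and}\qquad\omega_0(\fA_L)\ge\sigma .
\]
If $A$ is normal or has compact resolvent, one can achieve in addition
\[
\|B\|=e^{\sigma h}\gamma_A(\sigma-\Re a(0))\qquad\text{and}\qquad\omega_0(\fA_L)=\sigma .
\]
\end{theorem}
\begin{proof}
Take $B$ from Proposition \ref{construct}. Since $\Delta_L(\lambda)=\Delta_0(\lambda)-e^{-\lambda h}B$, Lemma \ref{spec} shows that $\C_{\sigma_0}\subset\rho(\fA_L)$. It also shows that the resolvent of $\fA_L$ is unbounded on the line $\Re\lambda=\sigma$. This proves the first assertion.

In the two special cases take $b=\gamma$. For $\sigma'>\sigma$ and $\lambda\in\C_{\sigma'}$ we have
\[
\|Le_\lambda\|\le\gamma e^{-(\sigma'-\sigma)h}<\gamma\le\gamma_A(\sigma'-\Re a(0)).
\]
Theorem \ref{upper} gives $\omega_0(\fA_L)\le\sigma'$, and we let $\sigma'$ decrease to $\sigma$.
\end{proof}

\section{Generators for which the spectrum determines the growth}\label{sec:5}
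Together, the two estimates give the characterization announced in the introduction.

\begin{theorem}\label{main}
Let $A$ be an unbounded generator on a Hilbert space $X$. Fix $1<p<\infty$, $a\in W^{1,p}(\R_+,\C)$ and $0<h\le r$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $A$ satisfies \eqref{K}.
\item[(ii)] $\omega_0(\fA_L)=s(\fA_L)$ for every delay operator $L$.
\item[(iii)] $\omega_0(\fA_L)-s(\fA_L)$ is bounded as $L$ runs over the point delays $L\varphi=B\varphi(-h)$, $B\in\cL(X)$.
\item[(iv)] $\omega_0(A+B)=s(A+B)$ for every $B\in\cL(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
Under (i) we have $\gamma_A\equiv\infty$, so Theorem \ref{upper} applies to every $L$ and every $\sigma>0$. Since $s(\fA_L)\ge0$, this gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{lower}.

Assume (i) and let $\alpha>s(A+B)$. Since $c_n(\lambda-A-B)\ge c_n(\lambda-A)-\|B\|$, some $s_n(R(\lambda,A+B))$ is bounded outside a compact subset of $\C_\alpha$, and hence on $\C_\alpha$. Lemma \ref{harnack} with $W\equiv B$ and the Gearhart--Pr\"uss theorem give $\omega_0(A+B)\le\alpha$. This proves (iv).

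If (i) fails, Proposition \ref{construct} with $a\equiv0$ and $h=0$ provides $B$ with $s(A+B)\le\sigma_0<\sigma\le\omega_0(A+B)$. So (iv) fails.
\end{proof}

The next result shows that the constant in Theorem \ref{upper} cannot be improved for any generator that is normal or has compact resolvent. We use the convention $\min\emptyset=\infty$.

\begin{theorem}\label{threshold}
Let $A$ be an unbounded generator on a Hilbert space which is normal or has compact resolvent, and let $\sigma>\omega_0(\fA_0)$. Then
\[
\min\Big\{\int_{-r}^0e^{\sigma\theta}d|\mu|(\theta):\ s(\fA_L)<\sigma\le\omega_0(\fA_L)\Big\}=\gamma_A\big(\sigma-\Re a(0)\big).
\]
When finite, the minimum is attained by a point delay of any prescribed length $h\in(0,r]$.
\end{theorem}
\begin{proof}
Suppose that $s(\fA_L)<\sigma$ and that the integral is smaller than $\gamma_A(\sigma-\Re a(0))$. By continuity, the same strict inequality holds with some $\sigma'\in(s(\fA_L),\sigma)$ in place of $\sigma$. On $\C_{\sigma'}$ we have $\|Le_\lambda\|\le\int e^{\sigma'\theta}d|\mu|$. Theorem \ref{upper} then gives $\omega_0(\fA_L)\le\sigma'<\sigma$. Attainment follows from Theorem \ref{lower}.
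\end{proof}

\begin{remark}
The inequality ``$\ge$'' in Theorem \ref{threshold} was proved for every unbounded generator on a Hilbert space. We do not claim equality in that generality, since Lemma \ref{spaces} may then give a constant $b$ larger than $\gamma$.
\end{remark}

\begin{remark}\label{normal}
Let $A$ be normal. Then $c_n(z-A)$ is the infimum of the radii of the discs centered at $z$ whose spectral projections have rank at least $n$. By a covering argument, \eqref{K} holds if and only if, for every $\sigma$, the spectral projections of the unit discs centered at $z\in\C_\sigma$ have bounded rank for large $|z|$. So the hypothesis of \cite{Ren93}, once restricted to right half-planes, is necessary as well as sufficient.
\end{remark}

\begin{example}
Immediately norm continuous semigroups satisfy \eqref{K}, because $\|R(\omega+i\tau,A)\|\to0$. So does the nilpotent shift on $L^2(0,1)$, which is neither normal nor immediately norm continuous. Indeed, its resolvents at $\omega+i\tau$ are unitarily equivalent to a single compact operator. In both cases \eqref{SDG} holds for all $a$ and $L$.
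\end{example}

\begin{example}
Let $A$ be the skew-adjoint generator of the Dirichlet wave equation on the energy space of a bounded domain in $\R^d$. If $d=1$, then \eqref{K} holds by Remark \ref{normal}.

If $d\ge2$, Weyl's law shows that the number of eigenvalues in unit intervals of $i\R$ is unbounded. By subdivision, the same is true for intervals of any fixed length. Hence $\gamma_A(\sigma)=\max\{\sigma,0\}$. For every $\sigma>\omega_0(\fA_0)$, the smallest coefficient $B\in\cL(X)$ of a delay of length $h$ for which $s(\fA_L)<\sigma\le\omega_0(\fA_L)$ therefore has norm
\[
\|B\|=(\sigma-\Re a(0))\,e^{\sigma h}.
\]
For $a\equiv0$ we have $\omega_0(\fA_0)=0$. Then every rate $\sigma>0$ occurs, with the whole spectrum in $\{\Re\lambda\le\sigma_0\}$ for an arbitrarily small $\sigma_0>0$. The operator $B$ is not claimed to be a multiplication operator.
\end{example}

\section{A transport equation with a scalar delay}\label{sec:6}
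Let $\T=\R/2\pi\Z$ and $X=L^q(\T)$ with $1\le q<\infty$. Let $A=d/d\xi$ be the generator of the translation group $T(t)x=x(\cdot+t)$. Its spectrum is $i\Z$.

This operator satisfies \eqref{K}. Indeed, conjugation by $e^{ik\xi}$ reduces $\tau$ to $[0,1]$. For these $\tau$, the resolvents are convolutions with a compact family of integrable kernels, so they are uniformly approximated by their Fej\'er means. For $q=2$, Theorem \ref{main} thus gives \eqref{SDG} for all delay operators. The other exponents behave differently.

We use the following theorem of Igari \cite{Iga}. Let $q\ne2$, and let $\Phi$ be a function on $[-1,1]$. If $\Phi$ maps every sequence of Fourier coefficients of a measure on $\T$ with values in $[-1,1]$ to a Fourier multiplier of $L^q(\T)$, then $\Phi$ extends to an entire function. (The case $q>2$ follows from the case $q<2$ by duality.)

\begin{theorem}\label{transport}
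Let $1\le q<\infty$, $q\ne2$, and $a\equiv0$. For all $\sigma>\varepsilon>0$ there is a complex scalar measure $\mu$ on $[-r,-r/2]$ such that $s(\fA_L)\le\varepsilon$ and $\omega_0(\fA_L)\ge\sigma$.
\end{theorem}
\begin{proof}
Let $\mathcal M$ be the commutative Banach algebra of Fourier multipliers of $L^q(\T)$. For a finite measure $\eta$ on $\T$ or on $\R$, put $T_\eta=\int T(s)\,d\eta(s)\in\mathcal M$.

Apply Igari's theorem to $\Phi(s)=(s-i)^{-1}$. We obtain a measure $\nu$ on $\T$ with real Fourier coefficients such that $T_\nu-i$ is not invertible in $\mathcal M$. So there is a character $\chi$ of $\mathcal M$ with $\chi(T_\nu)=i$. The convolution exponentials $\nu_t=\exp(-it\nu)$, $t>0$, have Fourier coefficients of modulus one, while $\chi(T_{\nu_t})=e^t$.

Fix a smooth partition of unity $\psi_1,\dots,\psi_N$ on $\T$, supported in arcs of length less than $\min\{r/2,1\}$. For each $t$ there is an index $j$ with $|\chi(T_{\psi_j\nu_t})|\ge e^t/N$. Lift the $j$th arc to $\R$ and translate it into $[-r,-r/2]$, by an amount that depends only on $j$. This turns $\psi_j\nu_t$ into a measure $\eta_t$. Since $|\chi(T(s))|=1$ for all $s$, we still have $|\chi(T_{\eta_t})|\ge e^t/N$.

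The functions $s\mapsto\psi_j(s)e^{(i\tau-\sigma)s}$, defined through these lifts, have Fourier coefficients bounded in $\ell^1$ uniformly in $\tau\in\R$. To see this, split $\tau$ into its integer and fractional parts. It follows that
\[
\Big|\int e^{(\lambda-\sigma)\theta}\,d\eta_t(\theta)\Big|\le C
\]
for $\Re\lambda=0$, with $C$ independent of $t$. By the maximum principle this bound holds on $\C_0$. Now put
\[
\eta=\frac{\sigma}{\chi(T_{\eta_t})}\,\eta_t,\qquad d\mu(\theta)=e^{-\sigma\theta}d\eta(\theta),\qquad\ell(\lambda)=\int e^{\lambda\theta}d\mu(\theta).
\]
Then $\chi(T_\eta)=\sigma$. For $t$ large we have $|\ell|\le\varepsilon$ on $\C_0$. Thus $\Delta_L(\lambda)=\lambda-\ell(\lambda)-A$ is invertible for $\Re\lambda>\varepsilon$, and $s(\fA_L)\le\varepsilon$ by Lemma \ref{spec}.

Suppose that $\omega_0(\fA_L)<\sigma$. Then
\[
Sx=\int_0^\infty e^{-\sigma u}\,T(-u)R_L(u)x\,du
\]
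defines a bounded operator on $X$. The operator $R_L(u)$ multiplies $e^{ik\xi}$ by a function of $u$ whose Laplace transform is $(\lambda-ik-\ell(\lambda))^{-1}$. Hence $S$ is the Fourier multiplier with symbol $(\sigma-\ell(\sigma+ik))^{-1}$. But $\ell(\sigma+ik)=\int e^{ik\theta}d\eta(\theta)$ is the symbol of $T_\eta$. So $S$ is an inverse of $\sigma-T_\eta$ in $\mathcal M$, which contradicts $\chi(T_\eta)=\sigma$.
\end{proof}

\end{document}
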